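# The Memory of Manufacturing Controllers in the Bounded Situation Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

De Giacomo, Felli, Logan, Patrizi and Sardina showed how to synthesize a controller that realizes a ConGolog recipe in a manufacturing facility, provided that both action theories are bounded. Run directly, their controller stores whole part identifiers, which takes order $\log N$ bits when there are $N$ identifiers. We study how far this can be reduced. Suppose that the controller reads at most $r$ identifiers at a time, and that the facility never introduces identifiers of its own. Then either a constant number of states suffices, or every controller, even a zero-error randomized one, needs $\Omega(\log^{(r)}N)$ states, where $\log^{(r)}$ is the $r$-fold iterated logarithm. It is decidable which case holds. For every $r$, we give an instance that attains the bound, although controllers that only store identifiers and test them for equality need $N$ states. Another instance needs $\Theta(\sqrt{\log N})$ bits. If the facility may introduce identifiers, both the gap and its decidability are lost.

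## Introduction

In manufacturing as a service, a facility receives the recipe of a product it has never made, and must generate the software that drives its machines. Parts carry bar codes or RFID tags. Few of these identifiers are in use at any moment, but they come from a very large supply. De Giacomo et al. (2018; 2022) capture this with ConGolog programs over bounded Situation Calculus theories. They solve a game on a finite abstraction (Calvanese et al. 2018), and execute the resulting strategy by translating between real and abstract objects.

Although the abstraction does not depend on the number $N$ of identifiers, the memory of the running controller does. To maintain the translation, it must retain the identifiers that it cannot currently read, at $\log N$ bits each. The same holds in the synthesis of register transducers (Khalimov, Maderbacher, and Bloem 2018; Exibard, Filiot, and Reynier 2019), where each register holds a whole value. Sometimes this is unavoidable, as when an identifier must be repeated later. In general, however, a controller may compute with the bits of an identifier, even though the theories can only test equality.

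In this paper, we find the limit of what such computation can save. We count the states that a controller retains between steps, and let it read at most $r$ identifiers per step. An instance is *conservative* if only the recipe introduces identifiers. Writing $\ell=\log^{(r)}N$, we prove the following for bounded theories.

* For a conservative instance, either constantly many states suffice or $\Omega(\ell)$ are necessary, and we can decide which. In the second case, plans of at most $t$ steps require $\Omega(\log\ell+\ell/t)$ bits (Theorem 1).
* For every $r$, one conservative instance attains both bounds. Its optimal memory is $\log^{(r+1)}N+O(1)$ bits, against $\log N+O(1)$ for controllers that are invariant under renaming (Theorem 2).
* Other rates occur above the gap: some conservative instance needs $\Theta(\sqrt{\log N})$ bits (Corollary 1).
* Without conservativeness, the optimal number of states can tend to infinity as slowly as any given computable, nondecreasing, unbounded function, and its boundedness is undecidable (Corollary 2).

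The closest result we know is that of Blin, Feuilloley, and Le Bouder (2019). By counting transition tables, they show that deterministic self-stabilizing algorithms with $o(\log\log N)$ bits cannot use identifiers to break symmetry. This is analogous to our case $r=1$. Using Ramsey's theorem to make an algorithm depend only on order is also classical (Yao 1981; Naor and Stockmeyer 1995). For $M$ states, however, counting tables would give only $M\log M=\Omega(\ell)$, and only $M^2=\Omega(\ell)$ with randomization. We obtain the tight bound by colouring each table by the way in which it fails, and splicing together the failures of different tables. Other borrowed ideas are credited where they are used.

## Situation Calculus and Game Arenas

We recall the setting of De Giacomo et al. (2018). A *basic action theory* specifies first-order preconditions and effects of actions on relational fluents, and a completely known initial situation. It is *bounded* if the number of objects in the fluents has a known bound over all executable situations (De Giacomo, Lespérance, and Patrizi 2016). All our theories are bounded, and their only object terms are variables and constants. Programs are written in recursion-free ConGolog. Our constructions need only tests $\phi?$, sequence $;$, choice $\mid$, choice of argument $\pi x$, and iteration $^*$.

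The recipe is a program $\delta_T$ over one theory, and the facility is a program $\delta_S$ over another. Rules $A(\mathbf x)\leftrightarrow\delta_A(\mathbf x)$ map recipe actions to facility programs. These data induce a game. *Target* performs a step $A(\mathbf x)$ of the recipe. *System* answers with a *plan*: steps of $\delta_S$ that form a complete execution of $\delta_A(\mathbf x)$. It then hands back the turn, which it may do only if the facility can terminate whenever the recipe can. The recipe is *realizable* if System has a strategy that always answers with a finite plan.

A *position* records the turn, the fluent extensions, the remaining programs, and the pending recipe action. Finitely many objects are named in the theories and programs, including those of the initial situation. We call all other objects *identifiers*, and name them by rational numbers. Their order is not available to theories or programs. We write $\mathrm{id}(e)$ for the set of identifiers in an expression $e$, and say that $e$ is *over* $X$ if $\mathrm{id}(e)\subseteq X$.

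We use the following standard consequences of boundedness and genericity. The initial position $p_0$ belongs to Target and has no identifiers. Permutations of the identifiers preserve moves. Up to such permutations, there are finitely many positions and moves, and they can be computed. In particular, every position has at most $B$ identifiers, for some $B\ge1$. We assume that $p_0$ meets the termination requirement.

Logarithms are binary, and $[N]=\{1,\dots,N\}$. Asymptotic statements concern a fixed instance and $N\to\infty$.

## Modelling Controller Memory

### Interfaces

To measure what a controller remembers, we must say what it reads and writes.

**Definition 1 (Instance).** An *instance* is a game as above, together with the following.

* A set of *instructions*, by which System makes its moves. At a System position $p$, an instruction $u$ is either illegal or leads to a single position, whose identifiers lie in $\mathrm{id}(p)\cup\mathrm{id}(u)$. Some instructions are *closing*, and exactly these hand back the turn. One instruction, $\mathit{fail}$, has no identifiers and is never legal.
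* A *view* $v(p)$ of every System position, with $\mathrm{id}(v(p))\subseteq\mathrm{id}(p)$.

There are finitely many instructions up to renaming. These data are given effectively and commute with permutations of the identifiers. The instance has *width* $r\ge1$ if every view has at most $r$ identifiers. It is *conservative* if $\mathrm{id}(u)\subseteq\mathrm{id}(p)$ whenever $u$ is legal at $p$.

Intuitively, an instruction names a ground action and resolves any remaining choice in the programs. A view shows the pending action and the sensor readings. Taking $v(p)=p$ gives the full-information setting of De Giacomo et al.

**Example 1.** Fix $r\ge1$. The recipe fills a tray with $r$ distinct items. It fills a second tray with the same sequence or a shifted one, and then asks for the job to be routed:

$$
\begin{aligned}
\delta_T={}&\pi\mathbf x.\ \mathit{distinct}(\mathbf x)?;\ \mathit{put}_1(\mathbf x);\\
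&\big(\mathit{put}_2(\mathbf x)\mid \pi y.\,(y\notin\mathbf x)?;\ \mathit{put}_2(x_2,\dots,x_r,y)\big);\ \mathit{route}.
\end{aligned}
$$

Its theory has no fluents, and its actions are always possible. The facility has three $r$-ary fluents $\mathit{tray}_1,\mathit{tray}_2,\mathit{reader}$, initially empty. Action $\mathit{load}_i(\mathbf x)$ sets $\mathit{tray}_i$ to $\{\mathbf x\}$, and $\mathit{scan}_i$ overwrites $\mathit{reader}$ with $\mathit{tray}_i$. Both are always possible. Action $\mathit{left}$ is possible iff the trays agree, and $\mathit{right}$ iff they differ. The program $\delta_S$ allows every sequence of actions, and the rules are

$$
\mathit{put}_i(\mathbf x)\leftrightarrow \mathit{load}_i(\mathbf x),\qquad
\mathit{route}\leftrightarrow(\mathit{scan}_1\mid \mathit{scan}_2)^*;(\mathit{left}\mid\mathit{right}).
$$

An instruction is a ground action with a flag saying whether it is closing. The view consists of the pending action and $\mathit{reader}$. This instance is realizable and conservative, and has width $r$.

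### Controllers

**Definition 2 (Controller).** A *controller for $N$* has a finite set $Q$ of states and an initial state $q_0$. For each state $q$ and view $w$ over $[N]$, it has a nonempty set $K(q,w)$ of pairs $(u,q')$, where $u$ is an instruction over $[N]$ and $q'\in Q$. It chooses each of these pairs with some fixed positive probability. It is *deterministic* if all the sets are singletons. Its *memory* is $\log|Q|$ bits.

The function $K$ is arbitrary, and its description is not charged. This makes lower bounds stronger.

The *play graph* has as nodes the pairs $(p,q)$ with $p$ over $[N]$, and a node $\bot$ with a self-loop. Its *start* is $(p_0,q_0)$. A Target move from $p$ to $p'$ gives edges $(p,q)\to(p',q)$. At a System node $(p,q)$, each $(u,q')\in K(q,v(p))$ gives an edge to $(p',q')$ if $u$ leads to $p'$, and to $\bot$ if $u$ is illegal. A non-Target node is *dead* if no Target node is reachable from it.

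**Definition 3 (Correctness).** A controller is *correct* if no dead node is reachable from the start. It has *latency $t$* if, moreover, no path from the start contains $t+1$ consecutive non-Target nodes. We write $M(N)$ for the least number of states of a correct controller for $N$, or $\infty$ if there is none.

In words, a correct controller never issues an illegal instruction and finishes every plan with probability one. Latency $t$ means that plans have at most $t$ steps.

For a conservative instance, we may restrict the play graph to positions over any $X\subseteq[N]$. System edges never leave this restriction, so its dead nodes are dead in the full graph, and conversely.

Call an instance *transparent* if different Target moves from a position produce different views. In a realizable, conservative, transparent instance, a controller can track the position and follow a memoryless winning strategy. This gives $M(N)=O(N^B)$, which is the $O(\log N)$-bit baseline. All the instances that we construct are transparent.

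## A Gap in Controller Memory

### Controllers that use only order

The *pattern* of an expression with $j$ identifiers is obtained by renaming them, in increasing order, to $1,\dots,j$. A *table* has a finite state set and an initial state. It assigns to each state $q$ and view pattern $\tau$ a nonempty set of pairs $(u,q')$ with $\mathrm{id}(u)\subseteq\mathrm{id}(\tau)$. A table acts as a controller for every $N$: it looks up the pattern of the view, and undoes the renaming in the instruction.

We first show that if tables fail, they do so on a set of identifiers whose size is independent of their number of states. The proof uses the belief construction of Reif (1984). Let $\Pi$ be the finite set of patterns of positions, and put $d=2^{|\Pi|}$ and $h=dB$.

**Lemma 1.** *For a conservative instance, one of the following holds, and we can decide which.*

*(a) Some deterministic table is correct for all $N$, with constant latency.*

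*(b) For every table, the play graph on $[h]$ has a path from the start to a dead node with at most $d$ Target moves.*

*Proof.* The pattern of a System position determines the pattern of its view. For an instruction written as in a table, it also determines legality and the pattern of the result. Let Target move between two patterns if it can move between some positions with those patterns. This defines a finite game on $\Pi$.

A *reply* for a set $\beta$ of Target patterns is a finite decision tree that selects table instructions according to the view patterns seen so far. From every successor of a pattern in $\beta$, it must issue only legal instructions and end with a closing one. The *outcome* of a leaf is the set of Target patterns that can result at that leaf.

Let $W_0$ contain all sets of Target patterns. Let $W_{i+1}$ contain those having a reply with all outcomes in $W_i$. This sequence decreases, so $W_d=W_{d+1}$. It is computable, since finding a reply is a finite AND/OR search over the sets of patterns consistent with the observations.

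If $\{p_0\}\in W_d$, fix for each member of $W_d$ a reply with outcomes in $W_d$. Use the nodes of these trees as states, passing from each leaf to the root of the tree for its outcome. This gives (a).

Otherwise, fix any table and consider its play graph in the game on patterns. We claim:

> If no dead node is reachable from $\beta\times\{q\}$ with at most $i$ Target moves, then $\beta\in W_i$.

This is trivial for $i=0$. For $i+1$, we build a reply by resolving the choices of the table. We maintain its current state $q'$ and the set $\gamma$ of System patterns consistent with the observations, including the current view. All nodes of $\gamma\times\{q'\}$ are reachable with one Target move. Hence none is dead. They offer the same choices, and these are all legal, because $\bot$ is dead.

Select one of these nodes and a shortest path from it to a Target node. Follow the choices on that path for as long as the observed view patterns agree with it. If they always agree, the last instruction closes the plan. If they disagree, the image of the selected pattern is eliminated. Since instructions act deterministically on patterns, $|\gamma|$ has then decreased, and we select again. The reply therefore closes after at most $|\Pi|$ attempts. Each outcome, paired with the table state at its leaf, satisfies the hypothesis for $i$. This proves the claim.

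As $\{p_0\}\notin W_d$, some path of patterns reaches a dead node with at most $d$ Target moves. We lift it to positions step by step. Target moves can be lifted because every increasing map between finite sets of rationals extends to an increasing permutation of $\mathbb Q$. Each Target move introduces at most $B$ identifiers, and System introduces none. An increasing renaming therefore puts the whole path over $[h]$. Its last node is dead, since paths of positions project to paths of patterns. This gives (b). $\square$

### Splicing paths

Let a finite set $V$ be partitioned into parts $V_J$, and fix $s\in V$. The *signature* of a simple path from $s$ consists of its last node and a partial map. The map sends each node of the path other than $s$ to the index of the part containing its predecessor. The next lemma adapts the frontier argument for two-way automata (Kapoutsis 2005).

**Lemma 2.** *For each index $J$, let $P_J$ be a simple path from $s$. Suppose that all these paths have the same signature, with last node $z$. Select from each $P_J$ the edges whose tail is in $V_J$. Then the selected edges contain a path from $s$ to $z$.*

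*Proof.* The paths have the same node set $U$. Every node of $U\setminus\{z\}$ has exactly one selected outgoing edge, and it leads into $U$. No selected edge enters $s$. A selected edge into another node $y$ must come from $P_J$, where $J$ is the index that the signature assigns to $y$. So there is at most one such edge. The walk from $s$ thus never repeats a node, and can stop only at $z$. $\square$

### The lower bound

We use the following form of the theorem of Erdős and Rado (1952). For fixed $r,m\ge1$ there is a constant $C$ with this property, for all large $n$: if the $r$-subsets of an $n$-set are coloured with $\kappa\ge2$ colours, and no $m$-subset has all its $r$-subsets of one colour, then

$$\log^{(r)}n\le C\log\kappa. \tag{1}$$

**Theorem 1.** *For a conservative instance of width $r$, exactly one of the following holds, and we can decide which.*

*(a) Some deterministic table is correct for all $N$, with constant latency.*

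*(b) There is $c>0$ such that, for all large $N$, every correct controller for $N$ with $M$ states satisfies*
$$M\ge c\log^{(r)}N.$$
*If it has latency $t$, it also satisfies*
$$t\log M\ge c\log^{(r)}N.$$

*Proof.* The two cases exclude each other, so it suffices to derive (b) from Lemma 1(b). Let $K$ be correct for $N$, with $M$ states. We may assume $M\le\sqrt N$, as both bounds are immediate otherwise.

*Step 1: removing unseen identifiers.* For $S\subseteq[N]$ with $|S|\le r$, consider the reachable System nodes whose view has identifier set $S$. Let $F(S)$ contain the identifiers outside $S$ that occur in instructions offered at these nodes. The nodes give at most $M|\Pi|$ pairs $(q,w)$. For each pair, all instructions in $K(q,w)$ are legal at one and the same position, so together they mention at most $B$ identifiers. Hence $|F(S)|\le M|\Pi|B$.

Choose a uniformly random $X\subseteq[N]$ of size $n=\lceil N^{1/(2r+3)}\rceil$. The expected number of pairs $(S,y)$ with $y\in F(S)$ and $S\cup\{y\}\subseteq X$ is at most

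$$\sum_{j=0}^r N^j\,M|\Pi|B\,(n/N)^{j+1}=O(Mn^{r+1}/N)=o(1).$$

Fix an $X$ with no such pair. At a reachable node of the play graph on $X$, every instruction offered is over $X$, by conservativeness. It therefore mentions only identifiers in the view.

For pairs $(q,w)$ that occur at no such node, redefine $K(q,w)=\{(\mathit{fail},q)\}$. This does not change the reachable part of the play graph on $X$. Now $K$ always uses only visible identifiers.

*Step 2: decomposing the controller into tables.* Each set $S=\{s_1<\dots<s_r\}\subseteq X$ defines a table $\theta_S$ with the states of $K$. Given a view pattern, this table replaces each identifier $i$ by $s_i$, applies $K$, and renames back. Thus $K$ and $\theta_S$ agree on every view whose identifiers form an initial segment of $S$.

Let $G_S$ be the play graph of $\theta_S$ on $[h]$. These graphs have the same start and the same node set $V$, with $|V|=O(M)$. For $J\subseteq[h]$ with $|J|\le r$, let $V_J$ contain the System nodes whose view has identifier set $J$. Put the Target nodes and $\bot$ in $V_\emptyset$ as well.

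Given $H=\{y_1<\dots<y_{h+r}\}\subseteq X$, let $G^H$ be the play graph of $K$ on $\{y_1,\dots,y_h\}$, with each $y_i$ renamed to $i$. Define

$$S_J=\{y_j:j\in J\}\cup\{y_{h+1},\dots,y_{h+r-|J|}\}.$$

This is an $r$-subset of $H$ with initial segment $\{y_j:j\in J\}$. Therefore

$$G^H\text{ and }G_{S_J}\text{ have the same edges with tail in }V_J. \tag{2}$$

*Step 3: the number of states.* By Lemma 1(b), every $G_S$ has a simple path from the start to a dead node. Colour $S$ by the signature of one such path, together with the set of all dead nodes of $G_S$. The number of colours is at most

$$|V|\,(2^h+1)^{|V|}\,2^{|V|}=2^{O(M)}.$$

Suppose that some $H$ of size $h+r$ is monochromatic, with last node $z$ and dead set $Z$. By (2) and Lemma 2, $z$ is reachable in $G^H$. The set $Z$ contains $z$ and no Target node. It is closed under the edges of every $G_{S_J}$, and hence, by (2), under those of $G^H$. So $z$ is dead in $G^H$, contradicting correctness.

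Thus (1) gives $\log^{(r)}n=O(M)$. Since $\log^{(r)}n=\Omega(\log^{(r)}N)$, the first bound follows.

*Step 4: latency.* Suppose that $K$ has latency $t$. In $G_S$, take the path of Lemma 1(b) and prolong it indefinitely through dead nodes. This is possible because every non-Target node has a successor. Cut the path as soon as it contains $t+1$ consecutive non-Target nodes. It then has at most $d(t+2)$ nodes.

Colour $S$ by this entire path, using at most $(|V|+1)^{d(t+2)}$ colours. If $H$ were monochromatic, (2) would put the common path in $G^H$, contradicting latency $t$. So (1) gives $\log^{(r)}n=O(t\log(2M))$. For large $N$, Step 3 gives $M\ge2$, and the second bound follows. $\square$

## Controller Synthesis via Colouring

We now show that both bounds are attained. Call a controller *generic* if the permutations $\sigma$ of $[N]$ act on its states, fixing $q_0$, so that $K(\sigma q,\sigma w)=\sigma K(q,w)$. This includes every controller that handles identifiers only by storing them, copying them and testing equality.

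**Theorem 2.** *Fix $r\ge1$ and let $\ell=\log^{(r)}N$. For the instance of Example 1:*

*(i) $M(N)=\Theta(\ell)$;*

*(ii) uniformly in $t\ge1$, the least memory at latency $t$ is $\Theta(\log\ell+\ell/t)$ bits;*

*(iii) the least number of states of a correct generic controller is $\Theta(N)$, and is at least $N$ for large $N$.*

*All upper bounds are attained by deterministic controllers.*

*Proof. Lower bounds.* Put $\mathbf a=(1,\dots,r)$ and $\mathbf b=(2,\dots,r+1)$. Consider the two runs in which the first tray receives $\mathbf a$ and the second receives $\mathbf a$ or $\mathbf b$. A deterministic table sees the same view patterns in both, so it cannot finish one with $\mathit{left}$ and the other with $\mathit{right}$. Hence case (b) of Theorem 1 holds, giving the lower bounds in (i) and (ii).

For (iii), let $N\ge\max(5,r+2)$, and suppose that a correct generic controller has fewer than $N$ states. The action on its states has a nontrivial kernel. This is a normal subgroup, so it contains all even permutations. Some even permutation $\sigma$ maps $\mathbf a$ to $\mathbf b$.

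Take a completed run with equal trays. It ends with $\mathit{left}$. If the second tray receives $\mathbf b$ instead, each view is either unchanged or replaced by its image under $\sigma$. The controller can therefore pass through the same states, make the same scans, and issue $\mathit{left}$, which is now illegal.

*Upper bounds.* For (iii), store the first argument of $\mathit{put}_1$, compare it with that of $\mathit{put}_2$, and keep the result.

For (i) and (ii), we use the colour reduction of Cole and Vishkin (1986). We define bit strings $c_j$ on $j$-tuples of distinct identifiers so that

$$c_j(x_1,\dots,x_j)\ne c_j(x_2,\dots,x_{j+1}) \tag{3}$$

whenever $x_1,\dots,x_{j+1}$ are distinct. Let $c_1(x)$ be $x-1$ in binary, with $L_1=\lceil\log N\rceil$ bits. Let $c_{j+1}(x_1,\dots,x_{j+1})$ encode $(i,b)$, where $i$ is the first place at which the two strings in (3) differ, and $b$ is bit $i$ of the left string. This takes $L_{j+1}=\lceil\log L_j\rceil+1$ bits.

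If both sides of (3) at level $j+1$ were $(i,b)$, then bit $i$ of $c_j(x_2,\dots,x_{j+1})$ would equal both $1-b$ and $b$. So (3) holds at every level. Consequently, the trays agree iff their colours $c_r$ agree, and these colours have $L=L_r=\ell+O(1)$ bits.

Storing the colour at $\mathit{put}_1$ and comparing it at $\mathit{put}_2$ gives latency $1$ with $L+O(1)$ bits. This settles (ii) for $t\le2$.

Otherwise, we compare the colours piece by piece, as Blin and Tixeuil (2018) do with identifiers. Split the $L$ places into $k$ blocks of length at most $\lceil L/k\rceil$. During $\mathit{route}$, for each block in turn, scan the first tray and store that block of its colour. Then scan the second tray and compare. Issue $\mathit{right}$ at the first mismatch, and $\mathit{left}$ if there is none.

This controller has $O(k\,2^{\lceil L/k\rceil})$ states and latency $2k+1$. Taking $k=L$ proves (i). Taking $k=\min(L,\lfloor(t-1)/2\rfloor)$ proves (ii) for $t\ge3$. $\square$

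## Memory via Universal Sentences

It remains to see what can happen above the gap, and whether conservativeness is needed. We treat both questions with one construction, in which the recipe forces a small controller to commit to a finite structure.

### Auditing a controller

**Theorem 3.** *Let $\psi=\forall\mathbf x.\chi$ be a sentence without constants, with $\chi$ quantifier-free, that has models of every positive finite size. Suppose that $\psi$ implies that a $4$-ary relation $E$ is an equivalence on pairs. Let $e(N)$ be the least number of $E$-classes in a model of size $N$. Then one can construct a realizable, transparent instance with*

$$\min(N,e(N))\le M(N)\le e(N).$$

*Its width is the largest arity in $\psi$, and it is conservative if $\psi$ has no function symbols. The upper bound is attained deterministically, with latency $1$.*

*Proof.* A *fact* has the form $R(\mathbf a)$ or $\neg R(\mathbf a)$ for a relation symbol $R$, or $R(\mathbf a)=b$ for a function symbol $R$. A set of facts is *contradictory* if it contains two different facts about the same symbol and arguments, or suffices to evaluate $\chi$ to false at some tuple of objects that it mentions.

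Choose $k\ge2$ at least as large as the number of variables plus the number of symbol occurrences in $\chi$. Every structure violating $\psi$ then has a contradictory set of at most $k$ true facts. For sets of at most $k+1$ facts, being contradictory depends only on the forms of the facts and the equalities among their objects. It can therefore be tested in a first-order precondition.

*The instance.* The recipe has no fluents, and its program is

$$\big(\pi z.\,a(z);\ \pi z'.\,b(z');\ \mathit{ask}\big)^*;\ \ \pi x,y.\,\mathit{hold}(x,y);\ \ \pi x',y'.\,\mathit{test}(x',y').$$

Here $\mathit{ask}$ chooses any action $\mathit{ask}_{j,R}(\mathbf a)$, with $j\in[k]$ and $R$ a symbol of $\psi$. The view is the pending action. The facility has $k$ slots, initially empty, each holding at most one fact. Its program allows every sequence of actions, and each recipe action is mapped to a single step:

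* For $a$, $b$ and $\mathit{hold}$, the facility stores the arguments, overwriting those of the previous action of that type.
* For $\mathit{ask}_{j,R}(\mathbf a)$, System announces a fact about $R$ and $\mathbf a$. If the stored $z$ and $z'$ are equal, this fact overwrites slot $j$. The step is possible iff the resulting slots are not contradictory.
* For $\mathit{test}(x',y')$, System answers yes or no. The answer counts as a fact about $E(x,y,x',y')$, where $(x,y)$ is the stored pair. It is possible iff this fact and the slots are not contradictory together.

The theories are bounded, and the instance is transparent. System can introduce an identifier only as the value of a function.

*Upper bound.* Facts true in a model of $\psi$ are never contradictory. By compactness, $\psi$ has a countably infinite model, and answering according to it realizes the recipe. For $N$ identifiers, answer according to an optimal model on $[N]$, and remember only the class of the held pair. This takes $e(N)$ states.

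*Lower bound.* Let a correct controller have fewer than $N$ states. We construct a run with $k$ phases. Phase $j$ has one round for each action $\mathit{ask}_{j,R}(\mathbf a)$ over $[N]$.

At the start of a round, the pigeonhole principle gives $z\ne z'$ such that the controller can enter the same state after $a(z)$ and after $a(z')$. Let the recipe issue $a(z)$, let the controller enter that state, and continue with $b(z')$ and the question of the round. Resolve the controller's other choices arbitrarily. No slot is written in this run.

Now *mark* any set of rounds by replacing their $a(z)$ with $a(z')$. The controller can pass through the same states and announce the same facts, but the facts of the marked rounds are now written. By correctness, any selection of at most one fact from each phase is therefore noncontradictory.

Selecting the same question in two phases shows that all phases describe the same structure on $[N]$. This structure satisfies $\psi$, since any $k$ or fewer of its facts can be selected from distinct phases.

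Finally, for each pair $(x,y)$, fix a state $q_{xy}$ that the controller can enter when the run is continued with $\mathit{hold}(x,y)$. In this state, every answer it can give to $\mathit{test}(x',y')$ is true in the structure, because we could have marked a round asking about $E(x,y,x',y')$. In particular, $q_{x'y'}$ always answers yes to this test. So $q_{xy}=q_{x'y'}$ implies $E(x,y,x',y')$, and there are at least $e(N)$ states. $\square$

### An intermediate rate

**Corollary 1.** *Some realizable, transparent, conservative instance of width $4$ has optimal memory $\Theta(\sqrt{\log N})$ bits.*

*Proof.* Use $E$ and a ternary relation $C$, and write $C_{uv}=\{x:C(u,v,x)\}$. Let $\psi$ state the following universal conditions.

1. $E$ is an equivalence on pairs, and $C_{uv}$ depends only on the class of $(u,v)$.
2. If $u\ne v$, then $u\in C_{uv}$ and $v\notin C_{uv}$.
3. If $E(x,y,x,y')$ and $x,y\in C_{uv}$, then $y'\in C_{uv}$.

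For the upper bound, we use a variant of a colouring of Mubayi (1998). Put $m=\lceil\sqrt{\log N}\rceil$, and regard the $N$ objects as distinct words of length $m$ over $2^m$ letters. For $u\ne v$, let $D$ be the set of places at which they differ, and let $i=\min D$. Give $(u,v)$ the class $(D,u_i)$, and put $C_{uv}=\{x:x_i=u_i\}$. The pairs $(u,u)$ form one further class, with $C_{uu}=\emptyset$.

Conditions 1 and 2 are immediate. Condition 3 holds because equivalent pairs differ at the same places. Hence $e(N)\le4^m$.

For the lower bound, take a model with $e$ classes. By conditions 1 and 2, membership in the corresponding $e$ sets gives the objects distinct vectors in $\{0,1\}^e$. Let $s$ be the largest size of a set $I$ of coordinates on which all $2^s$ combinations occur. The Sauer–Shelah lemma (Sauer 1972) gives

$$N\le\sum_{i\le s}\binom ei\le(e+1)^s.$$

For each $J\subseteq I$, choose an object $y_J$ that, among the sets indexed by $I$, belongs to exactly those indexed by $J$. By condition 3, the pairs $(y_I,y_J)$ are pairwise inequivalent. Thus $2^s\le e$, and $\log N\le(\log(e+1))^2$.

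So $\log e(N)=\Theta(\sqrt{\log N})$, and Theorem 3 applies. $\square$

### Facilities that introduce identifiers

**Corollary 2.** *Let $f:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Some realizable, transparent, nonconservative instance of width $4$ has $M(N)\to\infty$ and $M(N)\le f(N)+1$. Moreover, boundedness of $M(N)$ is undecidable for realizable, transparent instances of width $4$.*

*Proof.* Take a deterministic Turing machine that runs forever from a blank one-way tape and has a distinguished state $\mathit{tick}$. Let $g(N)$ count the ticks among its first $N$ configurations.

We use the usual encoding of computations by finite structures. Let $\psi$ say that $<$ is a linear order, and that a function $\mathit{pre}$ satisfies

$$\mathit{pre}(x)\le x,\qquad y<x\ \to\ y\le\mathit{pre}(x)<x.$$

The least element and the successor relation now have quantifier-free definitions. Add relations of arity at most two for the state, head position and tape contents at each time. Universal axioms fix these at the least time. Further universal axioms determine them at each successor time, given the previous state, head position and tape. The first $N$ configurations use at most $N$ cells. So there is a model of each size $N$, and every such model describes exactly those configurations.

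Let $E(x,y,x',y')$ hold iff $x=x'$ or neither $x$ nor $x'$ is a tick time. Then $g(N)\le e(N)\le g(N)+1$. Since also $g(N)\le N$, Theorem 3 gives

$$g(N)\le M(N)\le g(N)+1.$$

For the first claim, let the machine tick infinitely often, but make its $i$th tick only after finding an $n$ with $f(n)\ge i$ and running for at least $n$ steps. Then $g(N)\to\infty$ and $g\le f$.

For the second, let the machine simulate a given one and tick once per simulated step, idling if that machine halts. Then $M(N)$ is bounded iff the given machine halts. $\square$

Taking $f=\log^*$ gives growth below every iterated logarithm. Both parts of Theorem 1, the gap and its decidability, therefore fail without conservativeness.

## Conclusions

Storing whole identifiers can be very far from optimal, even though the theories treat identifiers as mere names. For conservative instances of width $r$, memory can fall from $\log N$ bits to $\log^{(r+1)}N+O(1)$ bits. It cannot fall further unless it becomes constant, and that case is decidable. Once the facility can introduce identifiers, there is no such limit.

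We have not classified all the rates above the gap, and Corollary 1 shows that they are not confined to iterated logarithms. Our bounds also do not address controllers that may err with small probability, or the size of a controller's code. These questions remain open here.
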